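# Regret linear in the number of states for tabular RL under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where each trajectory is seen only through an $\epsilon$-locally differentially private mechanism fixed before play. For $\epsilon\le1$, the best known regret bound is $\tilde O(H^2S^2\sqrt{AK}/\epsilon)$, due to Richard, while the known lower bounds are linear in $S$. In the same model, we prove the upper bound
$$\tilde O\Big(H^2S\sqrt{\min\{S,H^3\}\,AK}\,/\,\epsilon\Big).$$
Up to logarithms, this gains a factor of at least $\sqrt S$ for every horizon, and it determines how the minimax regret depends on $S$, $A$, $K$ and $\epsilon$. The bound comes from two algorithms. The first is model-free and uses the actions of its policy to pass information to the fixed mechanism. The second is model-based and checks its confidence intervals against an independent copy of the privacy noise. The optimal dependence on $H$ remains open.

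## 1 Introduction

In many uses of reinforcement learning (RL), an episode is a person, such as a patient following a treatment plan or a customer browsing a catalogue. The trajectory is then personal data. Local differential privacy (LDP) [5] protects it by having each user randomize the trajectory before anything reaches the learner. We ask how much regret this protection costs in a tabular Markov decision process (MDP).

We work in the model of Richard [12]. One $\epsilon$-LDP mechanism is chosen in advance and applied to every trajectory. The learner adapts only the Markov policy that it sends to each user, and the initial distribution may change arbitrarily between users. For $H=1$ and $\epsilon\le1$, Richard showed that the minimax regret is $\tilde\Theta(\min\{K,S\sqrt{AK}/\epsilon\})$. For $H\ge2$, his upper bound is quadratic in $S$ and his lower bound is linear in $S$. He asked how to close this gap, and conjectured that a model-free method would be needed.

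**Our contributions.** We close the gap in $S$. Theorem 1 gives a model-free algorithm with regret $\tilde O(H^{7/2}S\sqrt{AK}/\epsilon)$. Thus private tabular RL has the same minimax regret as private contextual bandits, up to a polynomial in $H$ and logarithms (Corollary 1).

Theorem 1 improves on [12] when $S$ exceeds $H^{3/2}$. To cover long horizons as well, Theorem 2 gives a model-based algorithm with regret $\tilde O(H^2S^{3/2}\sqrt{AK}/\epsilon)$. Both algorithms run in polynomial time, and neither bound has an additive lower-order term.

| Source | Regret for $\epsilon\le1$ | Conditions |
|---|---|---|
| Garcelon et al. [8] | $\tilde O(H^3S^2A\sqrt K/\epsilon)$ | |
| Richard [12] | $\tilde O(H^2S^2\sqrt{AK}/\epsilon)$ | |
| **Theorem 1** | $\tilde O(H^{7/2}S\sqrt{AK}/\epsilon)$ | |
| **Theorem 2** | $\tilde O(H^2S^{3/2}\sqrt{AK}/\epsilon)$ | |
| Richard [12] | $\Omega(H\min\{K,S\sqrt{AK}/\epsilon\})$ | $S\ge4$, $H\ge2$ |
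| Yang [18] | $\Omega(H^2S\sqrt K/\epsilon)$ | $A=2$, $H\ge256$, $S\ge CH^4$, $K\ge CS^2H^{10}/\epsilon^2$ |

Here $C$ is an absolute constant. In the range of Yang's lower bound, the ratio between the upper and lower bounds falls from $S$ to $H^{3/2}$, up to logarithms.

## 2 Related Work

Garcelon et al. [8] introduced regret minimization in RL under LDP. Chowdhury and Zhou [3] and Qiao and Wang [11] treated step-dependent transitions. The privacy terms in all three works are quadratic in $S$.

The closest work is that of Richard [12], who improved the dependence on $H$ and $A$. We borrow two of his devices. A user reports a single random step, and the report omits the action at that step because the learner knows the policy. Yang [18] then showed that Richard's lower bound is not tight in $H$. To our knowledge, the upper bound of [12] has not been improved before.

Our first algorithm updates its policy by the small mixture steps of conservative policy iteration [10]. It maintains policy certificates, a notion from [4], and lowers them after threshold tests, in the spirit of delayed Q-learning [16]. Updates of relative size $1/H$ are familiar from the analysis of Q-learning [9, 19]. The estimators use random signs, as in private histograms [2] and simultaneous perturbation methods [15]. Communication through the actions of an MDP is studied in [14, 17], without privacy. We use it to make a fixed mechanism answer adaptive questions, at a cost proportional to the current uncertainty.

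Our second algorithm is a variant of UCBVI [1]. Its validation step adapts the description-length argument for holdout reuse [6] and the guess-and-check method [13]. Its analysis also uses the classical dyadic decomposition of Rademacher and Menshov.

## 3 Episodic Tabular RL under LDP

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $A\ge2$ and
$$\Upsilon=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \Lambda=\ln(20SAHK)>3.$$
We have $\Upsilon\ge\max\{1,2/\epsilon\}$, and $\Upsilon\le3/\epsilon$ when $\epsilon\le1$. The notation $\tilde O$ hides powers of $\Lambda$.

**MDPs and value functions.** The MDP has states $[S]$, actions $[A]$, a transition kernel $P$, and rewards in $[0,1]$ with means $r(s,a)$. Episode $k$ starts from a distribution $\rho^k$. The kernel, the rewards and the sequence $\rho^1,\dots,\rho^K$ are unknown. A trajectory is $\tau=(S_1,A_1,R_1,\dots,S_H,A_H,R_H,S_{H+1})$.

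A *node* is a pair $x=(h,s)\in[H]\times[S]$. A policy assigns a distribution over actions to each node. Its value functions are $V^\pi(x)=V^\pi_h(s)$ and $Q^\pi(x,a)=Q^\pi_h(s,a)$, and the optimal ones are $V^*$ and $Q^*$. For a function $F$ on nodes, put
$$P_aF(h,s)=\sum_{s'}P(s'\mid s,a)F(h+1,s'),\qquad F(H+1,\cdot)=0.$$
Quantities indexed by an action are extended linearly to distributions over actions. We write $v^k(\pi)=\sum_s\rho^k(s)V^\pi_1(s)$, and $v^k_*$ for the optimal value.

**Private interaction and regret.** A mechanism $\mathcal M$ is $\epsilon$-LDP if $\mathbb P(\mathcal M(\tau)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(\tau')\in O)$ for all trajectories $\tau,\tau'$ and all measurable sets $O$. The learner fixes one such mechanism before play.

In episode $k$, the learner chooses a policy $\pi^k$ using past messages and its own randomness. A new user runs $\pi^k$ and returns $\mathcal M(\tau^k)$. The trajectory is the only input of the mechanism. The regret is
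$$\mathcal R=\mathbb E\sum_{k=1}^K\big(v^k_*-v^k(\pi^k)\big).$$
The minimax regret $\mathfrak R$ is the infimum, over algorithms and $\epsilon$-LDP mechanisms, of the worst-case regret.

## 4 Model-Free Private Reinforcement Learning

A Bellman backup needs the mean of a function of the next state. If transition probabilities are estimated one at a time, the errors of $S$ coordinates add up. It would be better for the user to evaluate the function before privatizing, but a fixed mechanism does not know the function.

The mechanism does see the actions. The learner can therefore encode a number in the probability of playing a prescribed action. Encoding a whole value function this way would cost linear regret. We encode only a *width* $W(x)$, which bounds the suboptimality of a base policy at $x$. Overriding the policy with probability $W(x)/H$ costs at most $W(x)$. The rest of the backup is measured through the total reward.

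### 4.1 Mechanism and estimators

**The mechanism.** The user draws $c\in\{1,2,3\}$, $I\in[H]$ and $\zeta\in\{\pm1\}^S$, uniformly and independently, and computes
$$\phi=\begin{cases}\zeta(S_I)&\text{if }c=1,\\ \frac1H\sum_{h}R_h&\text{if }c=2,\\ \zeta(S_I)\,\mathbf 1\{I<H,\ A_{I+1}=1\}&\text{if }c=3.\end{cases}$$
The message is $(c,I,\zeta,Y)$, where $Y=\pm\Upsilon$ with probability $\frac12(1\pm\phi/\Upsilon)$. The conditional mean of $Y$ is $\phi$. Since $|\phi|\le1$, every likelihood ratio is at most $(\Upsilon+1)/(\Upsilon-1)=e^\epsilon$. So the mechanism is $\epsilon$-LDP.

**The policy sent to the user.** The learner maintains a *base policy* $\mu$, a *probe policy* $\nu$, and widths $W(x)\in(0,H]$. A superscript $k$ denotes their values during episode $k$. In each episode, the learner draws $c'\in\{1,2,3\}$, $J\in[H]$, $\xi\in\{\pm1\}^S$ and $z\in\{\pm1\}$, uniformly and independently. It sends the following Markov policy.

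- If $c'=1$, follow $\nu$ throughout.
- If $c'=2$, follow $\nu$ before step $J$ and $\mu$ after step $J$. At $(J,s)$, follow $\nu$ if $\xi(s)=1$ and $\mu$ otherwise.
- If $c'=3$, follow $\nu$ through step $J$ and $\mu$ afterwards, with one exception when $J<H$. At $(J+1,s)$, with probability $W(J+1,s)/H$, override $\mu$ by action 1 if $z=1$ and by action 2 if $z=-1$.

**The estimators.** Let $V^k$ and $Q^k$ be the value functions of $\mu^k$. Let $d^k(x)$ be the probability that $\nu^k$ visits $x$ when started from $\rho^k$. The advantage of the probe is $\Gamma^k(x)=Q^k(x,\nu^k(x))-V^k(x)$. We need three quantities:
$$m^k(x)=d^k(x)W^k(x),\qquad g^k(x)=d^k(x)\Gamma^k(x),\qquad p^k(x)=d^k(x)\,P_{\nu^k(x)}W^k(x).$$
For $x=(h,s)$, their unbiased estimators from episode $k$ are
$$\begin{aligned}
\hat m^k(x)&=9H\,W^k(x)\,\mathbf 1\{c=c'=1,\ I=h\}\,\zeta(s)Y,\\
\hat g^k(x)&=18H^2\,\mathbf 1\{c=c'=2,\ J=h\}\,\xi(s)Y,\\
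\hat p^k(x)&=18H^3\,\mathbf 1\{c=c'=3,\ I=J=h\}\,z\,\zeta(s)Y.
\end{aligned}$$
Their variances are bounded independently of $S$ and $A$.

### 4.2 Algorithm

Let $N$ be the power of two with $10H\le N<20H$. Put $\delta=1/N$, $\alpha=\delta/(4H)$, and
$$\beta_1(n)=200\Upsilon\big(H^2\sqrt{n\Lambda}+H^3\Lambda\big),\qquad \beta_2(n)=200\Upsilon\big(H^{3/2}\sqrt{n\Lambda}+H^2\Lambda\big).$$
Set $\theta_0=0$. For $n\ge1$, let $1/\theta_n$ be the largest power of two dividing $n$.

Each node runs sequential tests. A test with statistic $\hat y$ and threshold $\beta$, started in episode $k_0$, *passes* at the end of the first episode $k$ such that $\sum_{i=k_0}^k\hat y^i>\beta(k-k_0+1)$. There are three kinds.

| Test | Statistic | Threshold |
|---|---|---|
| $\mathsf{Stop}$ | $(1-2\delta)\hat m-\hat p-\hat g$ | $\beta_1$ |
| $\mathsf{Admit}$ | $\hat m-\hat p$ | $\beta_1$ |
| $\mathsf{Move}_n$ | $\hat g+(\theta_n-3\delta)\hat m$ | $\beta_2$ |

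> **Algorithm 1: conservative policy iteration with signalled widths**
>
> All nodes $x$ run the following procedure in parallel. Initially $W(x)=H$ and $\mu(x)$ is uniform. Every update and every new test takes effect in the next episode.
>
> Repeat the following *round*.
>
> 1. For $a=1,\dots,A+1$, run a *trial*:
>    - If $a\le A$, let $\nu(x)$ be the point mass at $a$. If $a=A+1$, let $\nu(x)=\mu(x)$.
>    - *Screening phase.* Run $\mathsf{Stop}$ and $\mathsf{Admit}$. If $\mathsf{Stop}$ passes first, end the trial. If $\mathsf{Admit}$ passes first, go to training.
>    - *Training phase.* Restart $\mathsf{Stop}$. Alongside it, run $\mathsf{Move}_0,\mathsf{Move}_1,\dots$ one after another. Whenever one of these passes, make the *move* $\mu(x)\leftarrow(1-\alpha)\mu(x)+\alpha\nu(x)$. End the trial when $\mathsf{Stop}$ passes.
> 2. Set $W(x)\leftarrow(1-\delta)W(x)$.
>
> If $\mathsf{Stop}$ and another test would pass together, the other test is discarded.

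### 4.3 Upper bound

**Theorem 1.** *For every $\epsilon>0$, every MDP and every sequence of initial distributions, Algorithm 1 with the mechanism of Section 4.1 satisfies*
$$\mathcal R\lesssim\Upsilon\,H^{7/2}S\sqrt{AK}\,\Lambda^{3/2}.$$

*Proof sketch (full proof in Appendix A).* When $\mathsf{Stop}$ passes, it shows that at some earlier time the probed action, followed by optimal play, gained at most $(1-2\delta)W$ over the base policy. This remains useful only if the base policy does not deteriorate afterwards.

Any $n\ge2$ consecutive moves in a trial contain a fresh test with tolerance $\theta\le2/n$. We deduce that the value of the base policy never drops by more than $\delta W$, and hence that $V^*-V^k\le W^k$ at every node.

A test that has not passed bounds the sum of its statistic. Adding these bounds gives $\sum_k((1-5\delta)m^k-p^k)\le\tilde O(\Upsilon H^{5/2}\sqrt{AK})$ at each node. The sum of $p^k$ over one step equals the sum of $m^k$ over the next, so these inequalities telescope over the $HS$ nodes. ∎

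The proof does not use time-homogeneity. Theorem 1 therefore also holds when $P$ and $r$ depend on the step.

**Corollary 1.** *Let $S\ge4$, $A,H\ge2$ and $\epsilon\le1$. Then*
$$H\min\Big\{K,\frac{S\sqrt{AK}}\epsilon\Big\}\ \lesssim\ \mathfrak R\ \lesssim\ H^{7/2}\Lambda^{3/2}\min\Big\{K,\frac{S\sqrt{AK}}\epsilon\Big\}.$$

*Proof.* The left inequality is [12, Corollary 1] specialized to $\epsilon\le1$. The right one follows from Theorem 1 and $\mathcal R\le HK$. ∎

## 5 Model-Based Private Reinforcement Learning

The confidence sets of [12] control the privacy noise in $\ell_1$ norm, which costs a factor $S$. Against one fixed value function, the noise costs only $\sqrt S$. However, the value functions computed by the algorithm depend on that noise. We detect this dependence with a second noisy copy of the data, and widen only the intervals that fail the check.

### 5.1 Mechanism and algorithm

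The user draws $J$ uniformly from $[H]$ and $B\sim\mathrm{Bernoulli}(R_J)$. Let $X$ be the indicator vector of $(S_J,B,S_{J+1})$ in $\mathbb R^{[S]\times\{0,1\}\times[S]}$. The message is $(J,X+Z,X+Z')$, where all entries of $Z$ and $Z'$ are independent Laplace variables of scale $2\Upsilon$. Two values of $(X,X)$ differ by at most 4 in $\ell_1$ norm, and $2\Upsilon\ge4/\epsilon$. So the mechanism is $\epsilon$-LDP.

The policies are deterministic. A pair $u=(s,a)$ is *active* in episode $k$ if $\pi^k(J^k,s)=a$. Let $T^k_u$ count the episodes before $k$ in which $u$ is active. Summing the block $(s,\cdot,\cdot)$ of $X$, $X+Z$ and $X+Z'$ over these episodes gives vectors $D^k_u$, $\hat D^k_u$ and $\check D^k_u$ in $\mathbb R^{2S}$, respectively. The learner knows the last two. Put
$$\hat n^k_u=\langle\hat D^k_u,\mathbf 1\rangle,\qquad \beta^k_u=16\Upsilon\Lambda^2\sqrt{ST^k_u}.$$

> **Algorithm 2: optimistic value iteration with a noise holdout**
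>
> Initialize $\kappa_u=1$ for all $u$, and $\bar Q^0_h\equiv H$ for $h\le H$. For all $k$, let $\bar Q^k_{H+1}\equiv0$ and $\bar V^k_h(s)=\max_a\bar Q^k_h(s,a)$.
>
> In episode $k$, for $h=H,\dots,1$, put $f^k_h(b,s')=b+\bar V^k_{h+1}(s')$ and do the following for each $u$.
>
> 1. While $|\langle\hat D^k_u-\check D^k_u,f^k_h\rangle|>H\kappa_u\beta^k_u$, double $\kappa_u$.
> 2. Set $q^k_h(u)=\dfrac{\langle\hat D^k_u,f^k_h\rangle+3H\kappa_u\beta^k_u}{\hat n^k_u-\beta^k_u}$ if $\hat n^k_u>\beta^k_u$, and $q^k_h(u)=\infty$ otherwise.
> 3. Set $\bar Q^k_h(u)=\max\big\{\bar Q^k_{h+1}(u),\ \min\{\bar Q^{k-1}_h(u),\ \bar Q^k_{h+1}(u)+1,\ q^k_h(u)\}\big\}$.
>
> Send the policy $\pi^k$ that is greedy for $\bar Q^k$, breaking ties by index.

### 5.2 Upper bound

**Theorem 2.** *For every $\epsilon>0$, every time-homogeneous MDP and every sequence of initial distributions, Algorithm 2 with the mechanism of Section 5.1 satisfies*
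$$\mathcal R\lesssim\Upsilon\,H^2S^{3/2}\sqrt{AK}\,\Lambda^{9/2}.$$

*Proof sketch (full proof in Appendix B).* The second copy of the noise at $u$ affects the algorithm only through the times at which $\kappa_u$ doubles. There are few possible lists of such times. A union bound shows that this copy behaves like fresh noise, which gives optimism.

An individual multiplier may be large. However, step 3 makes the value functions monotone in $k$ and Lipschitz in $h$, and such a family cannot correlate with the noise of many pairs at once. This gives $\sum_u\kappa_u^2=\tilde O(SA)$. The regret is $\tilde O(H^2\sum_u\kappa_u\beta^{K+1}_u)$, and Cauchy–Schwarz concludes. ∎

## 6 Conclusion and future work

For $\epsilon\le1$ and any fixed horizon, the minimax regret under a fixed LDP mechanism is $\tilde\Theta(\min\{K,S\sqrt{AK}/\epsilon\})$. A model-free algorithm attains this rate, as Richard anticipated. Theorem 2 shows that the factor $S^2$ is avoidable for model-based algorithms too, although we do not know whether they can reach the linear rate.

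We have not determined the dependence on $H$. By Theorem 1 and [18], the best exponent $\gamma$ in a uniform bound $\tilde O(H^\gamma S\sqrt{AK}/\epsilon)$ lies in $[2,7/2]$. Our bounds also do not recover the non-private rate as $\epsilon\to\infty$.

## Appendix A. Proof of Theorem 1

Put
$$E=\Upsilon H^{5/2}\sqrt{AK}\,\Lambda^{3/2}.$$
We must show that $\mathcal R\lesssim HSE$. If $K<AH^3\Lambda^3$, then $\mathcal R\le HK\le E$. We therefore assume $K\ge AH^3\Lambda^3$, which gives
$$\Upsilon AH^4\Lambda^3\le E.\tag{1}$$

### A.1 Estimators and tests

For $0\le j\le H$, let $\pi^{k,j}$ follow $\nu^k$ through step $j$ and $\mu^k$ afterwards. The performance difference identity [10] states that $v^k(\pi)-v^k(\mu)=\mathbb E^\pi\sum_h\big(Q^\mu_h(S_h,A_h)-V^\mu_h(S_h)\big)$. It gives
$$v^k(\pi^{k,j})=v^k(\mu^k)+\sum_{h\le j}\sum_sg^k(h,s).\tag{2}$$

**Lemma 1.** *Given the history before episode $k$, the estimators $\hat m^k,\hat g^k,\hat p^k$ have means $m^k,g^k,p^k$.*

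*Proof.* Fix $x=(h,s)$. In expectations we may replace $Y$ by $\phi$. Averaging over $\zeta$ turns $\zeta(s)\zeta(S_h)$ into $\mathbf 1\{S_h=s\}$.

The event in $\hat m^k(x)$ has probability $1/(9H)$. On it, $\zeta(s)\phi$ has mean $d^k(x)$.

The event in $\hat g^k(x)$ has probability $1/(9H)$. On it, given $\xi$, the expected total reward is
$$v^k(\pi^{k,h-1})+\sum_{s'}\frac{1+\xi(s')}2\,g^k(h,s').\tag{3}$$
Hence $\xi(s)\phi$ has mean $g^k(x)/(2H)$.

The event in $\hat p^k(x)$ has probability $1/(9H^2)$. If $h=H$, then $\phi=0=p^k(x)$ on this event. Otherwise, changing $z$ from $-1$ to $1$ increases $\mathbb P(S_h=s,A_{h+1}=1)$ by $p^k(x)/H$. Hence $z\zeta(s)\phi$ has mean $p^k(x)/(2H)$. ∎

For a test with statistic $\hat y$, let $y$ be the same expression without hats.

**Lemma 2.** *With probability at least $1-1/K$, the following holds for every test at every node. If the test has threshold $\beta$ and runs during the interval of episodes $\mathcal I$, then*
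$$\sum_{k\in\mathcal I}y^k\le2\beta(|\mathcal I|).\tag{4}$$
*If the test passes, then also $\sum_{k\in\mathcal I}y^k>1$.*

*Proof.* We use Freedman's inequality [7] in the following form. A sum of $n$ martingale differences, each bounded by $b$ and with conditional variance at most $v$, exceeds $\sqrt{2nvt}+2bt/3$ in absolute value with probability at most $2e^{-t}$.

For the errors of $\hat m$, $\hat g$ and $\hat p$, we may take $(b,v)$ equal to
$$(10H^2\Upsilon,\ 9H^3\Upsilon^2),\qquad(19H^2\Upsilon,\ 36H^3\Upsilon^2),\qquad(19H^3\Upsilon,\ 36H^4\Upsilon^2),$$
respectively. Take $t=3\Lambda$ and a union bound over nodes and intervals. The failure probability is at most $6HSK^2e^{-3\Lambda}\le1/K$.

Outside this failure event, the three cumulative errors on any interval of length $n$ are at most $\beta_2(n)/10$, $\beta_2(n)/5$ and $\beta_1(n)/5$. Since $\beta_2\le\beta_1$, the cumulative error of each test statistic is at most half its threshold. A test that passes thus has $\sum_{\mathcal I}y^k>\beta(|\mathcal I|)/2>1$.

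For (4), the test had not passed before the last episode of $\mathcal I$. So the earlier episodes contribute at most $\frac32\beta(|\mathcal I|)$. The last one contributes at most $3H\le\frac12\beta(|\mathcal I|)$. ∎

We work on the event of Lemma 2 until the end of Section A.4, where we take expectations. We omit the node $x$ from the notation when it is fixed.

Within a trial, the probe $\nu$ and the width $w$ of the node are constant. A test that passes has an episode $t$ with $y^t>0$, which we call a *witness*. Dividing by $d^t>0$ gives
$$\begin{aligned}
\mathsf{Stop}:&\quad\Gamma^t+P_\nu W^t<(1-2\delta)w,\\
\mathsf{Admit}:&\quad P_\nu W^t<w,\\
\mathsf{Move}_n:&\quad\Gamma^t>(3\delta-\theta_n)w.
\end{aligned}\tag{5}$$

### A.2 The widths are valid

**Lemma 3.** *At every node, $P_\nu W^k\le W^k$ during training, and $P_{\mu^k}W^k\le W^k$ at all times.*

*Proof.* Widths never increase, so the first claim follows from the witness of $\mathsf{Admit}$.

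The second claim holds initially. It is preserved when other nodes lower their widths. It is preserved by a move, by the first claim and linearity. Finally, consider the end of a round of width $w$. In its last trial we have $\nu=\mu$ and $\Gamma=0$ throughout. The witness of $\mathsf{Stop}$ gives $P_\mu W^t<(1-2\delta)w$, which is below the new width. ∎

**Lemma 4.** *For every node $x=(h,s)$ and all $k\le k'\le K$:*

*(a)* $V^*(x)-V^{k'}(x)\le W^{k'}(x)$;

*(b)* $V^{k'}(x)\ge V^k(x)-\frac{H-h+1}H\,\delta\,W^k(x)$.

*Proof.* We use backward induction on $h$. Both claims are trivial at step $H+1$. Fix a node at step $h$, and assume both claims at step $h+1$.

*Step 1: a monotone lower envelope.* Define
$$L^k(a)=\min_{k\le t\le K}Q^t(x,a),\qquad\ell^k=L^k(\mu^k),\qquad e^k=L^k(\nu^k)-\ell^k,$$
where $L^k$ is extended linearly to distributions. Each $L^k(a)$ is nondecreasing in $k$.

Let $\eta=(H-h)\delta/H$. Claim (b) at step $h+1$ gives $Q^k(a)-\eta P_aW^k\le L^k(a)\le Q^k(a)$. With Lemma 3, we obtain
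$$V^k-\eta W^k\le\ell^k\le V^k,\tag{6}$$
and, during training,
$$L^k(\nu)\ge V^k+\Gamma^k-\delta w,\qquad\text{so that}\qquad e^k\ge\Gamma^k-\delta w.\tag{7}$$

Suppose that $k\le k'$ lie in one trial and that $n$ moves occur between them. Then $\mu^{k'}=(1-\lambda)\mu^k+\lambda\nu$, with $\lambda=1-(1-\alpha)^n\le n\alpha$. By monotonicity of $L$,
$$\ell^{k'}\ge(1-\lambda)\ell^k+\lambda L^{k'}(\nu)\ge\ell^k+\lambda e^k.\tag{8}$$

*Step 2: once a trial begins, $\ell$ never falls below its value in the first episode of that trial.* Before the first move of the trial, $\ell$ is nondecreasing. If there is a move, then $\mathsf{Move}_0$ has a witness $t_*$ before it. By (5) and (7), $e^{t_*}>0$. By (8), $\ell$ stays at least $\ell^{t_*}$ for the rest of the trial. No move occurs between the last episode of a trial and the first episode of the next, so $\ell$ does not decrease there either. Applying this to successive trials proves the statement.

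We now prove (b) and then (a) by induction on $k'$. Thus (a) is available at this node at all times before $k'$.

*Step 3: proof of (b).* We claim that
$$\ell^{k'}\ge\ell^k-4\alpha W^k.\tag{9}$$
If $k'$ lies in a later trial than $k$, Step 2 lets us replace $k'$ by the last episode of the trial of $k$. So assume that $k$ and $k'$ lie in one trial of width $w$, with $n$ moves between them.

Put $\Delta=\ell^k-L^{k'}(\nu)$. By (8), $\ell^k-\ell^{k'}\le\lambda\Delta$. We may assume $n\ge1$ and $\Delta>0$, and it suffices to show that $\Delta\le4w/n$.

If $n=1$, use the witness $t_*<k'$ of $\mathsf{Move}_0$. By (5), (7) and claim (a) at time $t_*$,
$$L^{k'}(\nu)\ge L^{t_*}(\nu)\ge V^{t_*}\ge V^*-w\ge\ell^k-w.$$
So $\Delta\le w$.

If $n\ge2$, the last $n-1$ moves come from consecutive tests that run entirely between $k$ and $k'$. One of their indices is divisible by the largest power of two not exceeding $n-1$. This power is at least $n/2$, so that test has $\theta\le2/n$. By (5) and (7), its witness $t$ satisfies
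$$e^t\ge(2\delta-2/n)w.$$
Now apply the first inequality of (8) to $k$ and $t$, whose coefficient $\lambda'$ satisfies $\lambda'<1$ and $\lambda'\le n\alpha$. It gives
$$e^t\le(1-\lambda')\big(L^t(\nu)-\ell^k\big)\le-(1-\lambda')\Delta.$$
Therefore $0<(1-\lambda')\Delta\le(2/n-2\delta)w$. This forces $n<N$, so $\lambda'\le N\alpha\le1/4$ and $\Delta\le4w/n$.

This proves (9). Since $4\alpha=\delta/H$, claim (b) follows from (6) and (9).

*Step 4: proof of (a).* In the first round, $W^{k'}=H$ and there is nothing to prove. Otherwise $W^{k'}=(1-\delta)w$, where $w$ is the width of the preceding round. Let $a^*$ be an optimal action at $x$. Let $t<k'$ be a witness of the $\mathsf{Stop}$ test that ended the trial of $a^*$ in that round. Then
$$V^*=Q^t(a^*)+P_{a^*}(V^*-V^t)\le V^t+\Gamma^t+P_{a^*}W^t\le V^t+(1-2\delta)w\le V^{k'}+(1-\delta)w.$$
The three inequalities use (a) at step $h+1$, then (5), then (b). ∎

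With the induction complete, (6)–(8) and Step 2 hold at every node.

### A.3 The cost of the tests

**Lemma 5.** *At every node,*
$$\sum_{k=1}^K\big((1-2\delta)m^k-p^k-g^k\big)\lesssim E,\tag{10}$$
$$\sum_{k=1}^K\big((1-5\delta)m^k-p^k\big)\lesssim E.\tag{11}$$

*Proof.* *Step 1: counting phases.* In the last trial of a completed round of width $w$, we have $g^k=0$ and $\mathsf{Stop}$ passes. Lemma 2 then gives $Kw>1$. The number of rounds is therefore at most $2+N\ln(HK)\le N\Lambda$. Hence there are $O(AH\Lambda)$ trials and phases.

The phases partition $[K]$. By Cauchy–Schwarz and (1),
$$\sum_{\text{phases }\mathcal I}\beta_1(|\mathcal I|)\lesssim\Upsilon\big(H^2\sqrt{AH\Lambda^2K}+AH^4\Lambda^2\big)\lesssim E.$$
Applying (4) to the $\mathsf{Stop}$ test of each phase proves (10).

During screening, the summand of (11) is at most $m^k-p^k$, and (4) for $\mathsf{Admit}$ bounds the total by $O(E)$. During training, the summand equals the $\mathsf{Stop}$ statistic plus $g^k-3\delta m^k$. It remains to prove that
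$$\sum_{k\text{ in training}}(g^k-3\delta m^k)\lesssim E.\tag{12}$$

*Step 2: weighting the move tests.* In each trial, group the tests $\mathsf{Move}_n$ into blocks, where block $b$ contains the indices $bN\le n<(b+1)N$. A block is *complete* if all its $N$ tests pass. It is *regular* if it is not one of the last three nonempty blocks of its trial. If block $b$ is regular, then blocks $b$, $b+1$ and $b+2$ are complete.

In a complete block $b$, let $t_b$ be an episode that maximizes $e^t$, and put $\gamma_b=e^{t_b}/w$. The first test of the block has $\theta\le\delta$, so (5) and (7) give $\gamma_b\ge\delta$. By (7), every episode of the block satisfies $g^k-3\delta m^k\le\gamma_bm^k$.

Give test $n$ the weight $\omega=\min\{1,\gamma_b/\theta_n\}$ if it lies in a regular block $b$ and $N\nmid n$. Give all other move tests the weight $\omega=1$. We claim that a move test with interval $\mathcal I$ satisfies
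$$G:=\sum_{k\in\mathcal I}(g^k-3\delta m^k)\le2\omega\,\beta_2(|\mathcal I|).\tag{13}$$
Put $M=\sum_{\mathcal I}m^k\ge0$. By (4), $G+\theta_nM\le2\beta_2(|\mathcal I|)$. This proves (13) when $\omega=1$. If $\omega<1$ and $G>0$, it gives $M\le2\beta_2(|\mathcal I|)/\theta_n$, and (13) follows from $G\le\gamma_bM$. If $G\le0$, there is nothing to prove.

For each $0\le i<\log_2N$, a block contains $N/2^{i+1}$ indices with $\theta_n=2^{-i}$. Since $N\gamma_b\ge1$, the total weight of a regular block is at most
$$1+\gamma_b\frac N2\log_2N\lesssim\gamma_bH\Lambda.\tag{14}$$

*Step 3: bounding the sum of the $\gamma_b$.* Let $b$ be regular. At least $N$ moves occur between $t_b$ and $t_{b+2}$, and $1-(1-\alpha)^N\ge N\alpha/2=1/(8H)$. So (8) gives
$$\ell^{t_{b+2}}-\ell^{t_b}\ge\frac{\gamma_bw}{8H}.$$
Let $\ell^{\rm first}$ and $\ell^{\rm last}$ be the values of $\ell$ in the first and last episodes of the trial. Every complete block satisfies $\ell^{\rm first}\le\ell^{t_b}\le\ell^{\rm last}$. The first inequality is Step 2 of Lemma 4, and the second follows from (8) and $e^{t_b}>0$. Summing separately over even and odd $b$, we get
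$$\sum_{b\text{ regular in the trial}}\gamma_b\le16H\,\frac{\ell^{\rm last}-\ell^{\rm first}}w.$$

Number the rounds $1,\dots,j_*$, where $j_*\le N\Lambda$, and let $w_j$ be the width of round $j$. Let $\psi_j$ be the value of $V^*-\ell$ in the first episode of round $j$, and put $\psi_{j_*+1}=0$. By Lemma 4(a) and (6), $0\le\psi_j\le2w_j$.

Since $\ell$ does not decrease between trials and $\ell\le V^*$, the sum of $\ell^{\rm last}-\ell^{\rm first}$ over round $j$ is at most $\psi_j-\psi_{j+1}$. Using $w_j=(1-\delta)w_{j-1}$ and summation by parts,
$$\sum_{j=1}^{j_*}\frac{\psi_j-\psi_{j+1}}{w_j}=\frac{\psi_1}{w_1}+\delta\sum_{j=2}^{j_*}\frac{\psi_j}{w_j}\le2+2\Lambda.$$
So the sum of $\gamma_b$ over all regular blocks of all trials is $O(H\Lambda)$.

*Step 4: conclusion.* By (14), the regular blocks have total weight $O(H^2\Lambda^2)$. The other blocks contain at most $3N$ tests per trial. The total weight is therefore $O(AH^2\Lambda^2)$. The move tests have disjoint intervals and weights at most 1. By Cauchy–Schwarz and (1),
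$$\sum_{\text{move tests}}\omega\,\beta_2(|\mathcal I|)\lesssim\Upsilon\big(H^{3/2}\sqrt{AH^2\Lambda^3K}+AH^4\Lambda^3\big)\lesssim E.$$
With (13), this proves (12). ∎

### A.4 The regret

Put $M_h=\sum_{k,s}m^k(h,s)$ and $G_h=\sum_{k,s}g^k(h,s)$, with $M_{H+1}=0$. By the definition of $d^k$, we have $\sum_{k,s}p^k(h,s)=M_{h+1}$.

Summing (11) over states gives $(1-5\delta)M_h\le M_{h+1}+O(SE)$. Since $(1-5\delta)^H\ge1/2$,
$$M_h\lesssim HSE\qquad\text{for all }h.$$
Summing (10) over states and over $h\le j$ gives
$$-\sum_{h\le j}G_h\le M_{j+1}-M_1+2\delta\sum_{h\le j}M_h+O(HSE)\lesssim HSE.$$
By (2) and Lemma 4(a), for every $0\le j\le H$,
$$\sum_k\big(v^k_*-v^k(\pi^{k,j})\big)\le M_1-\sum_{h\le j}G_h\lesssim HSE.\tag{15}$$

Now consider the expected value of the policy actually sent in episode $k$, given the history and $(c',J)$.

- If $c'=1$, it is $v^k(\pi^{k,H})$.
- If $c'=2$, it is $\frac12v^k(\pi^{k,J-1})+\frac12v^k(\pi^{k,J})$, by (2) and (3).
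- If $c'=3$, it is at least $v^k(\pi^{k,J})-\sum_sm^k(J+1,s)$, where the sum is zero if $J=H$. Indeed, an override has probability $\sum_sm^k(J+1,s)/H$ and costs at most $H$.

The law of $(c',J)$ is the same in every episode and is independent of the history. So, on the event of Lemma 2, the sum over $k$ of the expected regret given the history is at most a fixed convex combination of the sums (15), plus $\max_hM_h$. This is $O(HSE)$. The complementary event contributes at most $HK\cdot(1/K)=H$ to the expectation. Theorem 1 follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

Whatever the messages are, step 3 of Algorithm 2 ensures that
$$\bar Q^k_{h+1}\le\bar Q^k_h\le\bar Q^k_{h+1}+1,\qquad\bar Q^k_h\le\bar Q^{k-1}_h.\tag{16}$$
The first two inequalities are immediate. The last follows by backward induction on $h$, because $\bar Q^k_{h+1}\le\bar Q^{k-1}_{h+1}\le\bar Q^{k-1}_h$. Thus $f^k_h$ lies in $[0,H]^{2S}$, is coordinatewise nonincreasing in $k$, and satisfies $\|f^k_h-f^k_{h+1}\|_\infty\le1$.

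We generate the privacy noise in advance. Give each pair $u$ two tapes, each holding $K$ independent Laplace vectors in $\mathbb R^{2S}$. When $u=(s,a)$ is active, the blocks $(s,\cdot,\cdot)$ of $Z$ and $Z'$ are the next unused vectors on its tapes. All other randomness is independent of the tapes. This does not change the law of the interaction. Writing $Z_u(t)$ and $Z'_u(t)$ for the sums of the first $t$ vectors, we have
$$\hat D^k_u=D^k_u+Z_u(T^k_u),\qquad\check D^k_u=D^k_u+Z'_u(T^k_u).$$

Let $\sigma=4\Upsilon\Lambda$, so that $\beta^k_u=4\sigma\Lambda\sqrt{ST^k_u}$. The probability that some tape entry exceeds $\sigma$ in absolute value is at most $4S^2AKe^{-2\Lambda}\le1/K$. We condition on the complementary event, at a cost of at most $H$ in regret. The entries are then independent, symmetric and bounded by $\sigma$. For fixed $t$ and $f\in[0,H]^{2S}$, Hoeffding's inequality gives
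$$\mathbb P\big(|\langle Z_u(t),f\rangle|>4H\sigma\Lambda\sqrt{St}\big)\le2e^{-4\Lambda^2},\tag{17}$$
and the same holds for $Z'_u$.

### B.2 Concentration

Let $n^k_u=\langle D^k_u,\mathbf 1\rangle$. This counts the episodes before $k$ with $(S_J,A_J)=u$, so $n^k_u\le T^k_u$. Let $\tilde P_u$ be the law of $(B,S_{J+1})$ given $(S_J,A_J)=u$. Define seminorms on $\mathbb R^{2S}$ by
$$\|v\|_u=\max_{t\in[K]}\frac{|\langle Z_u(t),v\rangle|}{\sigma\sqrt t}.$$

**Lemma 6.** *With probability at least $1-4/K$, the following hold for all $u,k,h$ and all $v\in\mathbb R^{2S}$:*

*(i)* $|\hat n^k_u-n^k_u|\le\beta^k_u$;

*(ii)* $\|D^k_u-n^k_u\tilde P_u\|_1\le\beta^k_u$;

*(iii)* $|\langle Z'_u(T^k_u),f^k_h\rangle|\le H\beta^k_u$;

*(iv)* $\sum_u\|v\|_u^2\le48SA\Lambda\|v\|_2^2$.

*Proof.* We show that each statement fails with probability at most $1/K$.

(i) Apply (17) with $f=H\mathbf 1$ and take a union bound over $u$ and $t$.

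(ii) The successive outcomes $(B,S_{J+1})$ recorded at $u$ can be read from an i.i.d. sequence with law $\tilde P_u$. Apply Hoeffding's inequality to each of the $4^S$ sign vectors. The $\ell_1$ error after $n$ outcomes then exceeds $\sqrt{6nS\Lambda}$ with probability at most $4^Se^{-3S\Lambda}$. Take a union bound over $u$ and $n\le K$, and use $n^k_u\le T^k_u$.

(iii) Fix $u$. The left side of the check in step 1 is at most $4SH\sigma T^k_u$. So a doubling requires $\kappa_u<\sqrt{SK}/\Lambda$, and there are at most $\frac12\log_2(SK)\le\Lambda$ doublings.

Call a list of at most $\Lambda$ indices $(k,h)$, with repetitions allowed, a *schedule*. There are at most $(HK+1)^\Lambda\le e^{\Lambda^2}$ schedules. For a fixed schedule, consider the algorithm that doubles $\kappa_u$ at the listed indices and is otherwise unchanged. Run it on the same underlying randomness.

This modified algorithm never reads $\check D_u$. Its counts $T^k_u$ and vectors $f^k_h$ are therefore independent of the second tape of $u$, and (17) applies conditionally on them. A union bound over $u$, $k$, $h$ and schedules has total probability at most $2SAHKe^{-3\Lambda^2}\le1/K$. For each realization, the actual run coincides with the modified run for the schedule that it produces. This proves (iii).

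(iv) Fix a unit vector $v$. Each variable $U=\langle Z_u(t),v\rangle/(\sigma\sqrt t)$ is 1-sub-Gaussian, so $\mathbb Ee^{U^2/4}\le\sqrt2$. Hence $\mathbb Ee^{\|v\|_u^2/4}\le\sqrt2K$. The tapes are independent, so
$$\mathbb P\Big(\sum_u\|v\|_u^2>12SA\Lambda\Big)\le(\sqrt2K)^{SA}e^{-3SA\Lambda}.$$
Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^{2S}\le5^{SA}$. The total probability is at most $1/K$. The map $v\mapsto(\sum_u\|v\|_u^2)^{1/2}$ is a seminorm, so its supremum on the sphere is at most twice its maximum on the net. ∎

### B.3 The multipliers are small on average

**Lemma 7.** *On the event of Lemma 6, the final multipliers satisfy $\sum_u\kappa_u^2\lesssim SA\Lambda^3$.*

*Proof.* Put $F_u=\max_{k,h}\|f^k_h\|_u$. Suppose that $\kappa_u$ is doubled for the last time at $(k,h)$. Then $T^k_u\ge1$, and Lemma 6(iii) gives
$$\tfrac12H\kappa_u\beta^k_u<\sigma\sqrt{T^k_u}\,F_u+H\beta^k_u.$$
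Whether or not a doubling occurs, we conclude that
$$\kappa_u\le2+\frac{F_u}{2H\Lambda\sqrt S}.\tag{18}$$

We bound $\sum_uF_u^2$ by a dyadic decomposition. For an integer $i\ge1$, let $i^-$ be $i$ minus the largest power of two dividing $i$. Among the intervals $(i^-,i]$, those of equal length are disjoint. Set $f^0_h=f^k_0=0$, and define
$$\varphi^k_h=f^k_h-f^k_{h^-}-f^{k^-}_h+f^{k^-}_{h^-}\qquad(k\in[K],\ h\in[H]).$$
Let $\chi_K=1+\log_2K$ and $\chi_H=1+\log_2H$. Telescoping along $k,k^-,\dots$ and along $h,h^-,\dots$ writes each $f^k_h$ as a sum of at most $\chi_K\chi_H$ of these vectors, with distinct indices. By Cauchy–Schwarz and Lemma 6(iv),
$$\sum_uF_u^2\le\chi_K\chi_H\sum_{k,h}\sum_u\|\varphi^k_h\|_u^2\le48SA\Lambda\,\chi_K\chi_H\sum_{k,h}\|\varphi^k_h\|_2^2.\tag{19}$$

Fix $h$, and consider one coordinate of the sequence $(f^k_h-f^k_{h^-})_{0\le k\le K}$. It is bounded in absolute value by $b_h$, where $b_h=h-h^-$ if $h^-\ge1$ and $b_h=H$ otherwise. Its total variation is at most $4H$, by monotonicity in $k\ge1$. So its squared increments over any disjoint intervals sum to at most $2b_h\cdot4H$.

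There are $2S$ coordinates and at most $\chi_K$ interval lengths. Therefore
$$\sum_k\|\varphi^k_h\|_2^2\le16SH\,b_h\,\chi_K.$$
For each interval length, the intervals $(h^-,h]$ have total length at most $H$, and only one has $h^-=0$. Hence $\sum_hb_h\le2H\chi_H$.

Substituting in (19), and using $\chi_K,\chi_H\lesssim\Lambda$, gives $\sum_uF_u^2\lesssim S^2AH^2\Lambda^5$. The lemma follows from (18). ∎

### B.4 The regret

We first work on the event of Lemma 6.

*Confidence intervals.* Fix $u,k,h$. Write $n=n^k_u$ and $\beta=\beta^k_u$, and let $\kappa$ be the multiplier used in step 2. Put
$$y^k_h(u)=\langle\tilde P_u,f^k_h\rangle=r(u)+\sum_{s'}P(s'\mid u)\bar V^k_{h+1}(s')\in[0,H].$$
The check in step 1 and Lemma 6(iii) give $|\langle Z_u(T^k_u),f^k_h\rangle|\le H(\kappa+1)\beta$. With Lemma 6(ii), we get
$$|\langle\hat D^k_u,f^k_h\rangle-n\,y^k_h(u)|\le3H\kappa\beta.$$
By Lemma 6(i), $n-2\beta\le\hat n^k_u-\beta\le n$. Hence $q^k_h(u)\ge y^k_h(u)$. Moreover, if $n>4\beta$, then
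$$q^k_h(u)\le\frac{n\,y^k_h(u)+6H\kappa\beta}{n-2\beta}\le y^k_h(u)+\frac{16H\kappa\beta}n.\tag{20}$$

*Optimism.* Time-homogeneity gives $Q^*_h\le Q^*_{h+1}+1$. By induction on $k$, and backward induction on $h$, all three terms of the minimum in step 3 are at least $Q^*_h(u)$. So $\bar Q^k_h\ge Q^*_h$.

*Bellman errors.* From now on, $\kappa_u$ is the final multiplier and $\beta_u=\beta^{K+1}_u$. Define $\Delta^k_h(u)=\bar Q^k_h(u)-y^k_h(u)$, which is always at most $H$. We claim that
$$\Delta^k_h(u)\le\frac{16H\kappa_u\beta_u}{n^k_u}\qquad\text{whenever }n^k_u\ge1.\tag{21}$$
If $n^k_u\le4\beta^k_u$, this follows from $\Delta^k_h(u)\le H$. Otherwise, unrolling step 3 gives $\bar Q^k_h(u)\le\max\{0,\max_{j\ge h}q^k_j(u)\}$. By (16), $0\le y^k_j(u)\le y^k_h(u)$ for $j\ge h$. So (20) gives (21).

*Summation.* Let $u^k$ be the state–action pair at step $J^k$ of episode $k$. The policy $\pi^k$ is greedy for $\bar Q^k$, so the Bellman errors telescope in expectation along its trajectory. Also, $J^k$ is uniform and independent of that trajectory. Without any restriction to the event of Lemma 6, the expected regret therefore equals
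$$\mathbb E\sum_{k=1}^K\Big(\sum_s\rho^k(s)\big(V^*_1(s)-\bar V^k_1(s)\big)+H\Delta^k_{J^k}(u^k)\Big).$$

Outside the event of Lemma 6, the sum is at most $2H^2K$, which contributes $O(H^2)$. On that event, the first term is nonpositive by optimism. Along the episodes with $u^k=u$, the count $n^k_u$ takes the successive values $0,1,2,\dots$. If there is at least one such episode, then $\beta_u\ge1$, and (21) gives
$$\sum_{k:\,u^k=u}\Delta^k_{J^k}(u)\le H+16H\kappa_u\beta_u(1+\ln K)\lesssim H\Lambda\kappa_u\beta_u.$$

Exactly $S$ pairs are active in each episode, so $\sum_u\beta_u^2=256\Upsilon^2\Lambda^4S^2K$. By Cauchy–Schwarz and Lemma 7,
$$H^2\Lambda\sum_u\kappa_u\beta_u\lesssim H^2\Lambda\cdot\sqrt{SA\Lambda^3}\cdot\Upsilon\Lambda^2S\sqrt K=\Upsilon H^2S^{3/2}\sqrt{AK}\,\Lambda^{9/2}.$$
This dominates the $O(H^2)$ contributions of the failure events, and Theorem 2 follows. ∎
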